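# Maxisets of Block Thresholding Estimators under Non-Gaussian Errors

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We extend the Gaussian maxiset theorem for horizontal block thresholding to equispaced regression with independent centred errors, whose variances need only be bounded. The usual rule is completed by a second test, which discounts each empirical coefficient according to the local spread of the data and a prescribed tail bound. For thresholds and rates that vary regularly with the noise level, we find the exact maxiset for each fixed, sufficiently large threshold constant. For sub-Gaussian errors the second test can be omitted. The known theorem is then recovered for these calibrations, and the maxiset of BlockShrink turns out to be strictly larger than the space which that theorem describes. Under bounded variances alone, the maxiset equals the Gaussian one at the usual logarithmic rates. At faster rates it has the same bounded elements. At these faster rates, for the lowest thresholds and for identically distributed errors with a regular symmetric density, our tail condition is necessary for any estimator to attain the maxiset.

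*Key words:* Besov spaces, block thresholding, heavy tails, maxiset approach, self-normalization, wavelet-based estimation

## 1. Introduction

Block thresholding decides on several neighbouring wavelet coefficients at once. With blocks of logarithmic length, this pooling removes the logarithmic loss of term-by-term rules (Hall *et al.*, 1998; Cai, 1999). A finer assessment is given by the *maxiset* of an estimator, that is, the set of all functions which it recovers at a prescribed rate (Cohen *et al.*, 2001; Kerkyacharian & Picard, 2002). Maxisets of block rules were studied by Autin (2008) and Chesneau (2008). Autin *et al.* (2014), hereafter AFS, treated all rules that compare the $\ell_p$-mean of a block with a threshold, for $2\le p\le\infty$. Their theorem 1 identifies the functions for which a given rate holds uniformly over all large threshold constants.

That theorem is confined to Gaussian noise. At fine scales an empirical coefficient averages only a few observations, so a single outlier can make its block look significant.

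Much is known about non-Gaussian errors from the minimax point of view. Delyon & Juditsky (1996) and Averkamp & Houdré (2005) obtained Gaussian rates under moment conditions. Brown *et al.* (2008) applied block thresholding to binned medians. More recently, Liautaud *et al.* (2026) treated Besov classes under sub-exponential noise, and Li & Neykov (2026) treated Bernstein-type classes under a second-moment condition. These works bound the worst risk over a given class. To our knowledge, neither the maxiset of a block rule under such errors nor the tail condition needed to retain the Gaussian maxiset has been determined.

We address both questions, for thresholds and rates of regular order, including all the examples of AFS. A function $D$ describes the admissible tails, from sub-Gaussian tails to bounded variances, and defines a safeguard for the rule of AFS. Theorem 1 gives the exact maxiset of the resulting estimator for each fixed large threshold constant. Theorem 2 shows, for the lowest thresholds and regular error densities, exactly when this set can be attained by some estimator. Fixing the constant matters even in Gaussian noise. For BlockShrink, the uniform requirement of AFS reduces their space to a Besov space, which is strictly smaller than the maxiset (proposition 2).

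Several ingredients have precedents. Thresholds based on empirical variances were used term by term for densities and intensities by Juditsky & Lambert-Lacroix (2004), Autin (2006) and Reynaud-Bouret & Rivoirard (2010), the last two with maxiset results. Lemma 4 uses the exponential method for self-normalized sums (see Bercu & Touati, 2008). Lower bounds in which a sparse signal is masked by heavy-tailed noise appear in Comminges *et al.* (2021).

Section 2 presents the model and Section 3 the estimators. The function spaces and the main results are in Section 4. Section 5 applies them to particular error laws, and Section 6 concludes. The proofs are in the Appendix.

## 2. Wavelet setting and model

We identify $[0,1)$ with the circle and use a periodized orthonormal wavelet basis, so that
$$f=\alpha+\sum_{j\ge0}\sum_{k=0}^{2^j-1}\theta_{jk}\psi_{jk}.$$
The generators $\phi$ and $\psi$ are bounded and supported in $[0,S]$ for an integer $S$, with filters indexed by $\{0,\dots,S\}$ and $\int\phi=1$. We assume that $\int(\psi(x+h)-\psi(x))^2dx\le C|h|$. The Haar and Daubechies (1992) wavelets qualify. The *window* of $(j,k)$ is the arc $I_{jk}=[k2^{-j},(k+S)2^{-j})$. We write $\|\cdot\|$ for the $L_2$-norm and $|\cdot|$ for the Euclidean norm.

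**Definition 1.** For $s>0$, $f$ belongs to $\mathcal B^s_{2,\infty}$ if $\sup_{j\ge0}2^{2js}\sum_{j'\ge j}\sum_k\theta_{j'k}^2<\infty$.

The noise level $\varepsilon$ ranges over $(0,\varepsilon_0)$, where $\varepsilon_0=e^{-2S}$. Let $N=2^J$ be the least power of two with $N\ge\varepsilon^{-2}$, and put $\sigma=\varepsilon\sqrt N\in[1,\sqrt2)$. We observe
$$Y_i=f_i+\sigma\zeta_i,\qquad f_i=\sqrt N\langle f,\phi_{Ji}\rangle,\qquad 0\le i<N, \tag{1}$$
with independent errors $\zeta_i$ whose laws may differ. Local averages replace point values because the functions in a maxiset need not be continuous.

Put $a^i_{jk}=\langle\psi_{jk},\phi_{Ji}\rangle$. The empirical coefficients are $\hat\alpha=N^{-1}\sum_iY_i$ and, for $j<J$,
$$\hat\theta_{jk}=N^{-1/2}\sum_ia^i_{jk}Y_i=\theta_{jk}+\varepsilon\xi_{jk},\qquad \xi_{jk}=\sum_ia^i_{jk}\zeta_i. \tag{2}$$
For standard Gaussian errors, this is the sequence model of AFS on all levels used by the estimators. The vectors $(a^i_{jk})_i$ are orthonormal. When $2^j>2S$, the window $I_{jk}$ contains $n_j=S2^{J-j}$ design points $i/N$, and
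$$\sum_ia^i_{jk}=0,\qquad |a^i_{jk}|\le Cn_j^{-1/2},\qquad a^i_{jk}=0\ \text{ if } i/N\notin I_{jk}. \tag{3}$$
These facts follow from $\int\psi=0$, the boundedness of $\psi$ and the two-scale relations, respectively.

**Definition 2.** A *deflator* is a non-decreasing function $D:[0,\infty)\to[1,\infty)$ such that $D=1$ on $[0,1]$ and $x/D(x)$ is non-decreasing. Put $\Lambda(x)=x^2/D(|x|)^2$. The errors are *$D$-admissible* if, for some $\kappa>0$ and $K\ge1$,
$$\mathbb E\zeta_i=0,\qquad \mathbb E\big[\zeta_i^2\exp\{\kappa\Lambda(\zeta_i)\}\big]\le K\quad\text{for all } i \text{ and } \varepsilon. \tag{4}$$

For $D\equiv1$, the errors are sub-Gaussian. For $D(x)=1\vee x$, they only have bounded variances.

## 3. Safeguarded horizontal block thresholding estimators

Put $L=\log\varepsilon^{-1}$ and $\lambda=\varepsilon\sqrt L$, and let $l=2^{j_0}$ be the power of two with $L<l\le2L$. Each level $j\ge j_0$ is divided into consecutive blocks of length $l$. For a block $B$, we write $\theta_B$ for its vector of coefficients and $\|\theta_B\|_p=(l^{-1}\sum_{k\in B}|\theta_{jk}|^p)^{1/p}$, with the maximum for $p=\infty$.

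Fix $2\le p\le\infty$. The threshold $t=t_\varepsilon$ and the rate parameter $v=v_\varepsilon$ satisfy
$$\lambda l^{-1/p}\le t\le v. \tag{5}$$
We also require that, for $g=t$ and $g=v$ and for every $\delta>0$,
$$C_\delta^{-1}u^{1-\delta}\le g_{u\varepsilon}/g_\varepsilon\le C_\delta u^{1+\delta}\qquad(u\ge1,\ u\varepsilon<\varepsilon_0). \tag{6}$$
Condition (5) is a normalized form of the last two conditions in (11) of AFS. Condition (6) is additional, and holds for every sequence of order $\varepsilon L^a$. The three examples of AFS satisfy both.

*Example 1.* $t=v=\lambda$.

*Example 2.* $t=\lambda l^{-1/p}$ and $v=\lambda$.

*Example 3.* $t=v=\lambda l^{-1/p}$. For $p=2$, this is the calibration of BlockShrink, and $v$ is of order $\varepsilon$.

Given coefficients $\theta$ and numbers $d_{jk}\ge1$, define for $k\in B$ the two scores
$$R_{jk}(\theta)=\frac{\|\theta_B\|_p}{t},\qquad Q_{jk}(\theta,d)=\frac1\lambda\Big(\sum_{k'\in B}\frac{\theta_{jk'}^2}{(d_{jk}\vee d_{jk'})^2}\Big)^{1/2}.$$
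By (5),
$$R_{jk}(\theta)\le|\theta_B|/\lambda,\qquad Q_{jk}(\theta,d)\le|\theta_B|/\lambda. \tag{7}$$

Let $\hat\omega_{jk}$ be the empirical standard deviation, with divisor $n_j$, of the $Y_i$ with $i/N\in I_{jk}$. Put $\hat d_{jk}=D(\hat\omega_{jk})$.

**Definition 3.** For $m\ge2$, let $j_1$ be the least integer with $2^{j_1}\ge(mv)^{-2}$, so that $j_1\le J$. The *safeguarded estimator* is
$$\tilde f_{m,D}=\hat\alpha+\sum_{j<j_0}\sum_k\hat\theta_{jk}\psi_{jk}+\sum_{j_0\le j<j_1}\sum_k\hat\theta_{jk}\,\mathbf 1\big\{R_{jk}(\hat\theta)>m,\ Q_{jk}(\hat\theta,\hat d)>m\big\}\,\psi_{jk}.$$

The first test is that of AFS. In the second, an outlier is discounted by the spread that it creates. The maximum of two deflators prevents a strongly discounted coefficient from being kept on weak evidence from its neighbours. The estimator can be computed in $O(N\log N)$ operations.

*Remark 1.* If $D\equiv1$, then $Q_{jk}\ge R_{jk}$ by (7). The second test is redundant, and $\tilde f_{m,1}$ is the estimator of AFS.

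## 4. Main results

Fix $s>0$ and put $\beta=2s/(1+2s)$. The rate is $v^{2\beta}=v^{4s/(1+2s)}$. Let $\omega_{jk}$ be the standard deviation of $f$ under the uniform law on $I_{jk}$, and put $d_{jk}=D(\omega_{jk})$. For $y>0$, define
$$\mathcal E_\varepsilon(y)=\sum_{j\ge j_0}\sum_k\theta_{jk}^2\mathbf 1\{R_{jk}(\theta)\le y\},\qquad \mathcal H_\varepsilon(y)=\sum_{j\ge j_0}\sum_k\theta_{jk}^2\mathbf 1\{Q_{jk}(\theta,d)\le y\}.$$

**Definition 4.** A function $f\in L_2$ belongs to $\mathcal W$ if $\sup_\varepsilon v^{-2\beta}\mathcal E_\varepsilon(1)<\infty$. It belongs to $\mathcal S_D$ if $\sup_\varepsilon v^{-2\beta}\mathcal H_\varepsilon(1)<\infty$. We set
$$\mathcal G=\mathcal B^{s/(1+2s)}_{2,\infty}\cap\mathcal W,\qquad \mathcal G_D=\mathcal G\cap\mathcal S_D.$$

The set $\mathcal G$ will be the Gaussian maxiset, and $\mathcal S_D$ measures the cost of heavier tails. This cost often vanishes.

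**Proposition 1.** *Assume (5) and (6). For every deflator, $\mathcal B^s_{2,\infty}\subset\mathcal G_D$. Moreover, a function $f\in\mathcal G$ belongs to $\mathcal G_D$ in each of the following cases:*

(a) *$D$ is bounded, or $f$ is bounded;*

(b) *$f\in\mathcal B^{s'}_{2,\infty}$ for some $s'>s/(1+2s)$;*

(c) *$\liminf_{\varepsilon\to0}v/\lambda>0$.*

In place of $\mathcal W$, AFS use the subspace
$$\mathcal W^{\rm unif}_{m'}=\Big\{f:\ \sup_{y\ge m'}\sup_\varepsilon\,(yv)^{-2\beta}\mathcal E_\varepsilon(y)<\infty\Big\}.$$
They allow $\varepsilon<e^{-1}$. Noise levels bounded away from zero affect neither this space nor the finiteness of the suprema below.

**Proposition 2.** *In example 3 with $p=2$, for every $m'>0$ and every deflator,*
$$\mathcal W^{\rm unif}_{m'}=\mathcal B^s_{2,\infty}\subsetneq\mathcal G_D.$$

### 4.1. Asymptotic results

**Theorem 1 (Maxiset result).** *Let the errors be independent and $D$-admissible. There is a constant $m_0$, depending only on $K$, $\kappa$ and the wavelet, with the following property. For all $s>0$ and $2\le p\le\infty$, all $t$ and $v$ satisfying (5) and (6), and every fixed $m\ge m_0$,*
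$$\sup_{0<\varepsilon<\varepsilon_0}v^{-\frac{4s}{1+2s}}\,\mathbb E_f\|\tilde f_{m,D}-f\|^2<\infty\iff f\in\mathcal G_D.$$
*For standard Gaussian errors and $D\equiv1$, one can take $m_0=5$.*

Thus the maxiset is the same for all $D$-admissible error laws and all large $m$. For sub-Gaussian errors, the unmodified estimator has maxiset $\mathcal G$. At the other extreme, proposition 1 gives the following.

**Corollary 1.** *Assume (5) and (6), and let the errors be independent and centred, with bounded variances. Take $D(x)=1\vee x$ and $m\ge m_0$. If $\liminf v/\lambda>0$, as in examples 1 and 2, the maxiset of $\tilde f_{m,D}$ is exactly $\mathcal G$. In all cases it is contained in $\mathcal G$. It contains every element of $\mathcal G$ that is bounded or lies in some $\mathcal B^{s'}_{2,\infty}$ with $s'>s/(1+2s)$.*

The uniform statement of AFS also extends.

**Corollary 2.** *In the setting of theorem 1, suppose that $D\equiv1$ or $\liminf v/\lambda>0$. For every $m_1\ge m_0$,*
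$$\sup_{m\ge m_1}\sup_\varepsilon\,(mv)^{-\frac{4s}{1+2s}}\,\mathbb E_f\|\tilde f_{m,D}-f\|^2<\infty\iff f\in\mathcal B^{s/(1+2s)}_{2,\infty}\cap\mathcal W^{\rm unif}_{m_1/2}.$$

AFS use the constant $m_*>3$ that solves $m_*^2-2\log m_*=9$. Under (5) and (6), their theorem 1 is the case of Gaussian errors, $D\equiv1$ and $m_1=2m_*$. In examples 1 and 2, the same equivalence now holds for the safeguarded estimator under bounded variances, provided $m_1\ge m_0$.

We turn to necessity. Call a density *regular* if it has a finite moment of some order greater than 2 and is proportional to $e^{-\Gamma(|x|)}$, where $\Gamma$ is non-decreasing, $\Gamma(0)=0$ and $\Gamma(2x)\le C(1+\Gamma(x))$.

**Theorem 2 (Optimality result).** *Assume (5), (6) and $t=O(\lambda l^{-1/p})$, as in examples 2 and 3. Let the errors be independent with a common regular density, and let $D$ be any deflator. The following statements are equivalent.*

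(i) *Some estimator $\hat f$, possibly depending on $s$, $D$ and the density, satisfies $\sup_\varepsilon v^{-4s/(1+2s)}\mathbb E_f\|\hat f-f\|^2<\infty$ for every $f\in\mathcal G_D$.*

(ii) *The errors are $D$-admissible, or $\liminf_{\varepsilon\to0}v/\lambda>0$.*

In this setting, when $\liminf v/\lambda=0$, the whole Gaussian maxiset can be attained if and only if the errors are sub-Gaussian.

## 5. Examples of error distributions

The table lists deflators, given for $x\ge1$, for which (4) holds.

| Centred errors with a uniform bound on | $D(x)$ |
|---|---|
| $\mathbb E\exp(c\zeta_i^2)$ | $1$ |
| $\mathbb E\exp(c\lvert\zeta_i\rvert^a)$, $0<a<2$ | $x^{1-a/2}$ |
| $\mathbb E\lvert\zeta_i\rvert^q$, $q>2$ | $x/\sqrt{1+\log x}$ |
| $\mathbb E\zeta_i^2$ | $x$ |

Consider example 3 with $p<\infty$, and write $D_a(x)=1\vee x^{1-a/2}$ for $0<a\le2$. Under the density proportional to $e^{-|x|^a}$, theorem 2 shows that $\mathcal G_{D_b}$ is attainable if and only if $b\le a$. These sets increase with $b$, so they increase strictly. Under Student errors with more than two degrees of freedom, none of them is attainable. Nevertheless, by corollary 1, the safeguarded estimator with $D(x)=1\vee x$ recovers every bounded element of $\mathcal G$ at the Gaussian rate.

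The set $\mathcal S_D$ involves neither $p$ nor $t$. Hence the rankings found by AFS persist for every deflator. In example 1, $R_{jk}$ increases with $p$, and $p=\infty$ gives the largest maxiset. In example 2, $R_{jk}$ decreases with $p$, and $p=2$ gives the largest maxiset.

## 6. Summary of results and conclusion

For regular thresholds and rates, one additional test extends the maxiset theory of horizontal block thresholding to independent centred errors with bounded variances. Nothing is lost at the logarithmic rates, and no bounded function is lost at any of the rates considered. The remaining loss is described exactly by $\mathcal S_D$. Under the assumptions of theorem 2, the tail condition needed to attain $\mathcal G_D$ cannot be weakened by changing the estimator.

The procedure requires a tail bound, and we have not optimized $m_0$. Theorem 2 decides which of the sets $\mathcal G_D$ are attainable; it does not exclude maxisets of other shapes. Adaptation to unknown tails and the treatment of dependent errors are left open.

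## Appendix: Proofs

Constants $C$ and $c$ depend only on the wavelet, $K$ and $\kappa$, unless stated otherwise. Constants $C_f$ may also depend on $f$ and the other fixed quantities, but not on $\varepsilon$, $m$ or $y$. Within a block we drop the index $j$. Note that $\varepsilon\le\sqrt2\,v$ by (5). Definition 2 implies
$$D(x)\le1\vee x,\qquad D(2x)\le2D(x),\qquad D(x+z)\le D(x)+z\quad(x,z\ge0). \tag{8}$$

Let $\bar f$ be the step function equal to $f_i$ on $[i/N,(i+1)/N)$. Let $\bar\omega_{jk}$ be its standard deviation on $I_{jk}$, and put $\bar d_{jk}=D(\bar\omega_{jk})$.

### A.1. Deterministic lemmas

**Lemma 1.** *Let $f\in\mathcal B^{\gamma/2}_{2,\infty}$ with $0<\gamma<1$. Then $\sum_k\omega_{jk}^2\le C_f2^{j(1-\gamma)}$ for $j\ge j_0$, and the same bound holds for $\sum_k\bar\omega_{jk}^2$ when $j_0\le j<J$. If*
$$\Omega=\{(j,k):\ j_0\le j<J,\ \bar\omega_{jk}\notin[\omega_{jk}/2,\,2\omega_{jk}]\},$$
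*then $\sum_\Omega\theta_{jk}^2\le C_fN^{-\gamma}$.*

*Proof.* By the regularity of $\psi$ and the bounded overlap of supports, a translation by $h$ changes the level-$j$ component of $f$ by at most $C_f\min\{1,(2^j|h|)^{1/2}\}2^{-j\gamma/2}$ in $L_2$. Summing over $j$ gives $\|f(\cdot+h)-f\|^2\le C_f|h|^\gamma$. With $I=I_{jk}$ and $|I|$ its length,
$$\omega_{jk}^2\le\frac1{2|I|^2}\int_{|h|\le|I|}\int_I(f(x+h)-f(x))^2\,dx\,dh.$$
Each point lies in $S$ windows of level $j$, and the first bound follows.

By the Cauchy–Schwarz inequality, $f_i$ differs from the mean of $f$ on $I_{Ji}$ by at most $\sqrt S\,\omega_{Ji}$. Hence
$$\|f-\bar f\|^2\le4SN^{-1}\sum_i\omega_{Ji}^2\le C_fN^{-\gamma}.$$
Let $\delta_{jk}^2$ be the mean of $(f-\bar f)^2$ on $I_{jk}$. Then $|\omega_{jk}-\bar\omega_{jk}|\le\delta_{jk}$ and $\sum_k\delta_{jk}^2=2^j\|f-\bar f\|^2$. This gives the second bound.

On $\Omega$ we have $\omega_{jk}\le2\delta_{jk}$. Among the windows indexed by $\Omega$, retain those that are maximal for inclusion. If $I$ is one of them, Bessel's inequality and $\int\psi=0$ give
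$$\sum_{(j,k):\,I_{jk}\subset I}\theta_{jk}^2\le4\int_I(f-\bar f)^2.$$
It remains to bound the overlap of the maximal windows. Among those containing a given point, let $I^*$ be a shortest one. Each of them has an endpoint in the closure of $I^*$, because none strictly contains $I^*$. There are $S+1$ possible positions for this endpoint. Two windows with the same left endpoint, or the same right endpoint, are nested. The overlap is therefore at most $2(S+1)$. ∎

For one block, write $H(y;d)=\sum_{k\in B}\theta_k^2\mathbf 1\{Q_k(\theta,d)\le y\}$.

**Lemma 2.** *If $d'_k\ge d_k/2$ for all $k$ outside a set $\Omega'\subset B$, then*
$$H(y;d)\le H(3y;d')+2|\theta_{\Omega'}|^2.$$

*Proof.* Let $F$ be the set of $k\notin\Omega'$ with $Q_k(\theta,d)\le y$ and $Q_k(\theta,d')>3y$. For $k\in F$, split the sum defining $Q_k(\theta,d')$ according to $\Omega'$. This gives
$$9y^2<4y^2+4|\theta_{\Omega'}|^2/(\lambda d_k)^2,$$
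so $y\lambda d_k\le|\theta_{\Omega'}|$. If $k_0$ minimizes $d_k$ over $F$, then
$$\sum_{k\in F}\theta_k^2/d_k^2\le\lambda^2Q_{k_0}(\theta,d)^2\le\lambda^2y^2.$$
Thus $|\theta_F|^2\le|\theta_{\Omega'}|^2$. Every index counted in $H(y;d)$ is counted in $H(3y;d')$ or lies in $F\cup\Omega'$. ∎

**Lemma 3.** *There is $\tau<2$ such that, for $f\in\mathcal W$ and $y\ge1$, $\mathcal E_\varepsilon(y)\le C_fy^\tau v^{2\beta}$. The same bound holds for $\mathcal H_\varepsilon(y)$ when $f\in\mathcal S_D$.*

*Proof.* Choose $\delta>0$ with $\tau=2\beta(1+\delta)/(1-\delta)<2$. The sequences $l^{1/p}t$ and $\lambda$ also satisfy (6). Put $u=C'y^{1/(1-\delta)}$, where $C'\ge1$ is a large constant.

Suppose that $u\varepsilon<\varepsilon_0$. Passing from $\varepsilon$ to $u\varepsilon$ multiplies both sequences by at least $y$. It also refines the blocks and does not increase $j_0$, while the $d_{jk}$ do not change. Hence $\mathcal E_\varepsilon(y)\le\mathcal E_{u\varepsilon}(1)$ and $\mathcal H_\varepsilon(y)\le\mathcal H_{u\varepsilon}(1)$. We conclude by $v_{u\varepsilon}\le C_\delta u^{1+\delta}v_\varepsilon$.

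If $u\varepsilon\ge\varepsilon_0$, use instead the bound $\|f\|^2\le C_f(u\varepsilon)^{2\beta}$. ∎

### A.2. Proofs of the propositions

*Proof of proposition 1.* In case (a), $M=\sup d_{jk}$ is finite, and $Q_{jk}\ge R_{jk}/M$ by (7). Therefore $\mathcal H_\varepsilon(1)\le\mathcal E_\varepsilon(M)$, and lemma 3 applies.

For (b) and (c), we show that every $f\in\mathcal B^{\gamma/2}_{2,\infty}$ with $0<\gamma<1$ satisfies
$$\mathcal H_\varepsilon(y)\le\mathcal E_\varepsilon(2y)+C_f(y\lambda)^{2\gamma}. \tag{9}$$
In a given block, let $F=\{k:Q_k(\theta,d)\le y\}$ and $F_1=\{k\in F:\omega_k>1\}$. For $k\in F_1$, we have $|\theta_k|\le y\lambda d_k\le y\lambda\omega_k$. Bessel's inequality also gives $\theta_k^2\le S2^{-j}\omega_k^2$.

If $F\ne F_1$, then $F$ contains an index with $d_k=1$. Since $Q_k$ is non-increasing in $d_k$, it follows that $F=B$, and moreover $|\theta_{B\setminus F_1}|\le y\lambda$. Then either $|\theta_B|\le2y\lambda$, in which case the block is counted in $\mathcal E_\varepsilon(2y)$, or $|\theta_B|^2\le2|\theta_{F_1}|^2$. In all cases,
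$$\mathcal H_\varepsilon(y)\le\mathcal E_\varepsilon(2y)+2\sum_{j\ge j_0}\min(y^2\lambda^2,\,S2^{-j})\sum_k\omega_{jk}^2.$$
Lemma 1 now gives (9). Take $y=1$ and apply lemma 3, with $\gamma=\beta$ for (c) and $\gamma$ slightly larger than $\beta$ for (b).

Finally, let $f\in\mathcal B^s_{2,\infty}$. Since $\|\theta_B\|_2\le\|\theta_B\|_p$,
$$\mathcal E_\varepsilon(y)\le\sum_j\min(2^jy^2t^2,\,C_f2^{-2js})\le C_f(yt)^{2\beta}. \tag{10}$$
Hence $f\in\mathcal G$, and (b) applies. ∎

*Proof of proposition 2.* By (10), $\mathcal B^s_{2,\infty}\subset\mathcal W^{\rm unif}_{m'}$. Conversely, let $f\in\mathcal W^{\rm unif}_{m'}$ and $e_j=\sum_k\theta_{jk}^2$. For large $j$, choose $\varepsilon$ with $L=2^{j-1}$, so that level $j$ is a single block. Taking $y=\max\{m',(2^{-j}e_j)^{1/2}/t\}$ gives
$$e_j\le C_f\max\{(m't)^{2\beta},\,(2^{-j}e_j)^\beta\}.$$
Here $t\le\exp(-2^{j-1})$ and $\beta/(1-\beta)=2s$. Therefore $e_j\le C_f2^{-2js}$.

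For strictness, take $f=\sum_j2^{-js'}\psi_{j0}$ with $s/(1+2s)<s'<s$. It lies in $\mathcal B^{s'}_{2,\infty}$ but not in $\mathcal B^s_{2,\infty}$, and $\mathcal E_\varepsilon(1)\le C_f\lambda^2$. Proposition 1(b) shows that $f\in\mathcal G_D$. ∎

### A.3. Deviation inequalities

**Lemma 4.** *Let $\zeta_1,\dots,\zeta_n$ be independent and satisfy (4). Put $T=\sum_ib_i\zeta_i$ with $|b_i|\le n^{-1/2}$, and $Z^2=n^{-1}\sum_i\zeta_i^2$. Then $\mathbb E\exp\{cT^2/D(Z)^2\}\le2$.*

*Proof.* Fix $w\ge1$ and put $d=D(w)$. For real $h$ and one error $\zeta$, let
$$X=h\zeta-\frac{h^2\zeta^2}{4\kappa\Lambda(w)}.$$
If $|\zeta|>w$, then $X\le\kappa\Lambda(w)\le\kappa\Lambda(\zeta)$. If $|\zeta|\le w$, then
$$X\le h\zeta\le\frac{\kappa\zeta^2}{d^2}+\frac{h^2d^2}{4\kappa}\le\kappa\Lambda(\zeta)+\frac{h^2d^2}{4\kappa}.$$
Since $X\le h\zeta$, considering each sign of $h\zeta$ shows that $e^X\le1+h\zeta+\frac12h^2\zeta^2e^{X_+}$. By (4),
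$$\mathbb Ee^X\le1+\tfrac12Kh^2e^{h^2d^2/(4\kappa)}\le e^{Ch^2d^2}.$$

Apply this to $\zeta_i$ with $h=\mu b_i$, and call the result $X_i$. On $\{Z\le w\}$, we have $\sum_iX_i\ge\mu T-\mu^2d^2/(4\kappa)$. Markov's inequality, optimized over $\mu$ for each sign of $T$, yields
$$\mathbb P(|T|>xD(w),\ Z\le w)\le2e^{-cx^2}.$$

For $r\ge1$, the event $A_r=\{2^{r-1}<Z\le2^r\}$ has probability at most $K4^{1-r}$, and on it $D(Z)\ge D(2^r)/2$. Taking the geometric mean of the two available bounds,
$$\mathbb P(|T|>xD(Z),\ A_r)\le C2^{-r}e^{-cx^2/8}.$$
Sum over $r$ and add the case $Z\le1$. The resulting Gaussian tail bound gives the claim after $c$ is decreased. ∎

Let $z_{jk}$ be the empirical standard deviation of the errors in $I_{jk}$, and put $U_{jk}=|\xi_{jk}|/D(z_{jk})$.

**Lemma 5.** *There is $c_1>0$, depending only on $K$, $\kappa$ and the wavelet, such that for every block at a level $j_0\le j<J$ and every $i$,*
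$$\mathbb E\big[\zeta_i^2\exp(c_1|U_B|^2)\big]\le K2^l.$$

*Proof.* Write $n=n_j$. Let $Z_k^2$ be the mean square of the errors in the $k$th window, and let $T_k$ be their sum divided by $\sqrt n$. Then $Z_k^2=z_k^2+T_k^2/n$. We claim that
$$U_k\le2V_k,\qquad V_k=\frac{|\xi_k|+|T_k|}{D(Z_k)}.$$
If $z_k\ge Z_k/2$, this follows from (8). Otherwise $\sqrt nZ_k\le2|T_k|$. Also $|\xi_k|\le\sqrt nz_k$ by (3). As $x/D(x)$ is non-decreasing, $U_k\le\sqrt nZ_k/D(Z_k)\le2V_k$.

Let $V'_k$ and $Z_k'$ be computed with $\zeta_i$ replaced by zero. At most $S$ windows of the block are affected. For each of them, $Z_k\ge Z'_k\vee(|\zeta_i|/\sqrt n)$, so (3) gives
$$V_k\le V'_k+C\frac{|\zeta_i|/\sqrt n}{D(|\zeta_i|/\sqrt n)}\le V'_k+C\Lambda(\zeta_i)^{1/2}.$$
Thus $|U_B|^2\le8\sum_kV_k'^2+C\Lambda(\zeta_i)$, and the two terms are independent.

The modified errors still satisfy (4), so lemma 4 gives $\mathbb E\exp(cV_k'^2)\le2$. Each window meets at most $2S-2$ others. The block can therefore be divided into $2S$ classes, each with pairwise disjoint windows. Independence within the classes and Hölder's inequality across them give
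$$\mathbb E\exp\Big(\frac c{2S}\sum_kV_k'^2\Big)\le2^l.$$
Choose $c_1$ small enough and apply (4) to $\zeta_i$. ∎

### A.4. Proofs of theorem 1 and corollary 2

Take $m_0=\max\{18,\ 4\sqrt K,\ 2+2\sqrt{6/c_1}\}$. Call an index with $j_0\le j<j_1$ *rough* if $\bar\omega_{jk}>1$, and let $\nu_B$ be the number of rough indices in $B$. Let $\bar{\mathcal H}(y)$ be the sum of $H(y;\bar d)$ over the blocks at these levels.

Suppose that $f\in\mathcal B^{\beta/2}_{2,\infty}$. Lemma 1 gives
$$\varepsilon^2\sum_B\nu_B\le C_f\varepsilon^2N^{1-\beta}\le C_f\varepsilon^{2\beta}. \tag{11}$$
Outside the set $\Omega$ of lemma 1, $d_{jk}$ and $\bar d_{jk}$ are within a factor 2 of each other. Lemma 2, applied in both directions, gives
$$\bar{\mathcal H}(y)\le\mathcal H_\varepsilon(3y)+C_f\varepsilon^{2\beta},\qquad \mathcal H_\varepsilon(1)\le\bar{\mathcal H}(3)+C_f(mv)^{2\beta}. \tag{12}$$
The last term includes the energy of the levels $j\ge j_1$. We shall also use
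$$|\hat\omega_k-\bar\omega_k|\le\sigma z_k,\qquad \sigma z_k\le\hat\omega_k+\bar\omega_k,\qquad \mathbb Ez_k^2\le K,\qquad \mathbb E|\xi_B|^2\le2KL. \tag{13}$$

**Upper bound.** We prove that, for $f\in\mathcal B^{\beta/2}_{2,\infty}$ and $m\ge m_0$,
$$\mathbb E_f\|\tilde f_{m,D}-f\|^2\le C_f(mv)^{2\beta}+C\sum_{r\ge0}4^{-r}\big\{\mathcal E_\varepsilon(2^rm)+\mathcal H_\varepsilon(3\cdot2^rm)\big\}. \tag{14}$$
The scaling coefficient and the levels below $j_0$ contribute at most $K\varepsilon^2l$. The omitted fine levels contribute at most $C_f(mv)^{2\beta}$. Three contributions remain.

*Step 1: deleted coefficients.* Put $R=R_k(\theta)$. If $R_k(\hat\theta)\le m$, then $R\le m+|\xi_B|/\sqrt L$ by (7). Markov's inequality gives
$$\mathbb P(R_k(\hat\theta)\le m)\le Cm^2/R^2.$$

For the second test, fix $k$ and define, for $k'\in B$,
$$x_{k'}=\frac{|\theta_{k'}|}{\lambda(\bar d_k\vee\bar d_{k'})},\qquad e_{k'}=\frac{|\xi_{k'}|}{\sqrt L},\qquad g_{k'}=1+\sigma z_k+\sigma z_{k'}.$$
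Put $q=|x|=Q_k(\theta,\bar d)$; we may assume $q>0$. By (8) and (13),
$$\frac{|\hat\theta_{k'}|}{\lambda(\hat d_k\vee\hat d_{k'})}\ge\frac{x_{k'}-e_{k'}}{g_{k'}}.$$
Let $F$ be the set of $k'$ with $e_{k'}>x_{k'}/2$ or $g_{k'}>q/(4m)$. Then
$$\mathbb E|x_F|^2\le4\,\mathbb E|e|^2+\frac{16m^2}{q^2}\sum_{k'}x_{k'}^2\,\mathbb Eg_{k'}^2\le Cm^2.$$
If $|x_F|^2\le q^2/2$, the indices outside $F$ give $Q_k(\hat\theta,\hat d)\ge(2m/q)(q/\sqrt2)>m$. Hence
$$\mathbb P(Q_k(\hat\theta,\hat d)\le m)\le Cm^2/q^2.$$

The expected deleted energy is therefore at most
$$C\sum_{j_0\le j<j_1}\sum_k\theta_{jk}^2\Big\{1\wedge\frac{m^2}{R_{jk}(\theta)^2}+1\wedge\frac{m^2}{Q_{jk}(\theta,\bar d)^2}\Big\}. \tag{15}$$
Since $1\wedge m^2/x^2\le\sum_{r\ge0}4^{1-r}\mathbf 1\{x\le2^rm\}$, (12) bounds this by the right-hand side of (14).

*Step 2: noise kept in blocks with $|\theta_B|>\lambda$.* By (7), such a block contributes at most
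$$K\varepsilon^2l\le2K\lambda^2\le2K|\theta_B|^2(1\wedge R^{-2}).$$
This is covered by (15).

*Step 3: noise kept in blocks with $|\theta_B|\le\lambda$.* At an index that is not rough, $z_k\le\hat\omega_k+1$, and so $D(z_k)\le2\hat d_k$. If some coefficient of $B$ is kept, then
$$m<1+L^{-1/2}\Big\{2|U_B|+\Big(\sum_{k\in B,\ k\text{ rough}}\xi_k^2\Big)^{1/2}\Big\}.$$
Hence one of the following two events occurs:
$$A_B=\{c_1|U_B|^2>6L\},\qquad A'_B=\Big\{\sum_{k\in B,\ k\text{ rough}}\xi_k^2>L\Big\}.$$

We have $|\xi_B|^2\le\sum_i\zeta_i^2$ and $2^l\le\varepsilon^{-2}$. Lemma 5 gives $\mathbb E[|\xi_B|^2\mathbf 1_{A_B}]\le NK\varepsilon^4$. There are at most $N$ blocks, so these events add at most $4K\varepsilon^2$ to the risk.

Next, $\mathbb P(A'_B)\le K\nu_B/L$. At most $2S\nu_B$ windows of $B$ meet the window of a rough index of $B$. For every other $k$, the variable $\xi_k$ is independent of $A'_B$. Thus
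$$\mathbb E[|\xi_B|^2\mathbf 1_{A'_B}]\le2SK\nu_B+lK^2\nu_B/L\le C\nu_B.$$
By (11), these events add at most $C_f\varepsilon^{2\beta}$. This proves (14).

If $f\in\mathcal G_D$, lemma 3 bounds the series in (14) by $C_fm^\tau v^{2\beta}$. The rate follows.

**Lower bound.** Let $f\in L_2$. The event $G_B=\{|\xi_B|\le m\sqrt L/2\}$ has probability at least $1-8K/m^2\ge1/2$. On it, a block with $R_k(\theta)\le m/2$ is deleted. The levels $j\ge j_0\vee j_1$ are always deleted. Therefore
$$\mathbb E_f\|\tilde f_{m,D}-f\|^2\ge\max\Big\{\tfrac12\mathcal E_\varepsilon(m/2),\ \sum_{j\ge j_0\vee j_1}\sum_k\theta_{jk}^2\Big\}. \tag{16}$$

Suppose that the rate holds for a fixed $m\ge m_0$. Then $f\in\mathcal W$ by (16). Along $\varepsilon=e^{-n}$, condition (6) shows that $j_1$ tends to infinity with bounded increments and eventually exceeds $j_0$. As $2^{-j_1}$ is of order $v^2$, (16) also gives $f\in\mathcal B^{\beta/2}_{2,\infty}$. In particular, (11) and (12) are available.

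It remains to show that $f\in\mathcal S_D$. In a block with $j_0\le j<j_1$, let $\Omega'=\{k:\hat d_k<\bar d_k/2\}$. Each $k\in\Omega'$ is rough and satisfies $\hat\omega_k<\bar\omega_k/2$.

For a rough $k$, centre the vector of the $f_i$ in its window and normalize it to unit length. Let $\eta_k$ be the inner product of this deterministic vector with the errors. Then $\mathbb E\eta_k^2\le K$ and
$$\sqrt{n_j}\,\hat\omega_k\ge\sqrt{n_j}\,\bar\omega_k+\sigma\eta_k.$$
For $k\in\Omega'$, this inequality and (3) give
$$|\theta_k|\le N^{-1/2}\sqrt{n_j}\,\bar\omega_k\le2\varepsilon|\eta_k|.$$
Consequently, $\mathbb E|\theta_{\Omega'}|^2\le4K\varepsilon^2\nu_B$.

On $G_B$, every index with $Q_k(\theta,\hat d)\le9$ is deleted, because $m\ge18$. By lemma 2,
$$\tfrac12H(3;\bar d)\le\mathbb E\big[\mathbf 1_{G_B}H(9;\hat d)\big]+8K\varepsilon^2\nu_B.$$
The expectation on the right is at most the risk on $B$. Sum over the blocks and use (11) and (12). This gives $\mathcal H_\varepsilon(1)=O(v^{2\beta})$, so $f\in\mathcal G_D$.

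**The Gaussian constant.** Let the errors be standard Gaussian, with $D\equiv1$ and $m\ge5$. Steps 1 and 2 are unchanged. In step 3, keeping the block forces $|\xi_B|^2>16L\ge8l$, and
$$\mathbb E[\chi_l^2\mathbf 1\{\chi_l^2>8l\}]\le e^{-3l}\,\mathbb E[\chi_l^2e^{3\chi_l^2/8}]=4l(2e^{-3})^l\le4l\varepsilon^2.$$
There are at most $N/l$ blocks, so (14) holds. Also $\mathbb P(G_B)\ge17/25$, so (16) holds. Since $\mathcal G_D=\mathcal G$ here, the proof of theorem 1 is complete. ∎

*Proof of corollary 2.* Necessity follows from theorem 1 with $m=m_1$ and from (16).

Conversely, let $f\in\mathcal B^{\beta/2}_{2,\infty}\cap\mathcal W^{\rm unif}_{m_1/2}$. Then $\mathcal E_\varepsilon(y)\le C_f(yv)^{2\beta}$ for $y\ge m_1/2$. The same bound holds for $\mathcal H_\varepsilon(y)$. Indeed, $\mathcal H_\varepsilon\le\mathcal E_\varepsilon$ when $D\equiv1$, and (9) applies with $\gamma=\beta$ when $\liminf v/\lambda>0$. Insert these bounds in (14) and use $\beta<1$. ∎

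### A.5. Proof of theorem 2

If (ii) holds, then (i) follows from theorem 1 or corollary 1. Suppose that (ii) fails. We construct a family of functions in $\mathcal G_D$, one of which defeats any given estimator. Constants may now depend on the error density $g$ and on $s$, $t$ and $v$.

*Step 1: choice of amplitudes.* Monotonicity and the moment assumption give $g(x)\le C|x|^{-3-\delta}$ for some $\delta>0$. If $\Lambda\le C(1+\Gamma)$ on $[0,\infty)$, then for small $\kappa$,
$$\int x^2e^{\kappa\Lambda}g\le C\int x^2g^{1-C\kappa}<\infty,$$
and the errors would be $D$-admissible. Hence there are $A_r\ge1$, with $A_{r+1}\ge2A_r$, such that
$$y_r^2:=\Lambda(A_r)/\Gamma_r\to\infty,\qquad \Gamma_r:=1+\Gamma(A_r).$$

The same bound on $g$ gives $\mathbb E\Gamma(|\zeta|)<\infty$. By the doubling property, for any fixed $C_1$ and $|\mu|\le C_1A_r$, the Kullback–Leibler divergence satisfies
$$\mathrm{KL}(g(\cdot-\mu),g)\le\mathbb E\Gamma(2|\zeta|)+\Gamma(2|\mu|)\le C_2\Gamma_r. \tag{17}$$
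We take $C_1=\|\psi\|_\infty\|\phi\|_1$, where the norms are those of the generators, and put $C_0=8SC_2/\beta$.

*Step 2: the family.* We choose noise levels $\varepsilon_r$ recursively along a sequence on which $v/\lambda\to0$. The subscript $r$ on $L$, $\lambda$, $v$ and $N$ denotes evaluation at $\varepsilon_r$. Let $h_r$ be the least integer with $2^{h_r}\ge C_0\Gamma_r/\lambda_r^2$, and set
$$\vartheta_r=A_r2^{-h_r/2},\qquad M_r=\big\lceil y_r^\beta v_r^{2\beta}/\vartheta_r^2\big\rceil,\qquad E_r=M_r\vartheta_r^2,\qquad P_r=\big\lfloor2^{h_r}/(SM_r)\big\rfloor.$$
Keep $r$ fixed and let $\varepsilon_r\to0$ along the sequence. By (6), $M_r=\varepsilon_r^{2\beta-2+o(1)}$ and $P_r=\varepsilon_r^{-2\beta+o(1)}$. Moreover, $2^{h_r}/N_r\to0$ and $E_r2^{h_r\beta}\to0$. We can therefore arrange that $h_{r-1}<h_r$, that $2S<2^{h_r}<N_r$, and that
$$y_r^\beta v_r^{2\beta}\le E_r\le2y_r^\beta v_r^{2\beta},\qquad E_r\le\min\{2^{-h_r\beta},\ E_{r-1}/2,\ 2^{-h_{r-1}}\},$$
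$$\log P_r\ge\beta L_r\ge4\log2.$$

At level $h_r$, form $M_r$ groups of $P_r$ indices, all with pairwise disjoint windows. In each group choose one index uniformly and give it the coefficient $\vartheta_r$. All choices are independent, and all other coefficients are zero.

*Step 3: every resulting $f$ lies in $\mathcal G_D$.* For $h_{r-1}<j\le h_r$, the energy at levels $j$ and above is at most $2E_r\le2\cdot2^{-j\beta}$. Thus $f\in\mathcal B^{\beta/2}_{2,\infty}$.

The levels up to $h_r$ have a sum bounded by $2\|\psi\|_\infty A_r$. The later levels have energy at most $2\cdot2^{-h_r}$. Hence $\omega_{h_r,k}\le CA_r$ and $d_{h_r,k}\le CD(A_r)$.

Since $l^{1/p}t\le C\lambda$, both scores of a non-zero coefficient at level $h_r$, computed at a noise level $\varepsilon$, are at least
$$\frac{c\,\vartheta_r}{\lambda_\varepsilon D(A_r)}\ge\frac{c'y_r\lambda_r}{\lambda_\varepsilon}.$$
This level can therefore contribute to $\mathcal E_\varepsilon(1)$ or $\mathcal H_\varepsilon(1)$ only if $\lambda_\varepsilon\ge c'y_r\lambda_r$. When $c'y_r>1$, this forces $\varepsilon/\varepsilon_r\ge c'y_r$. Condition (6) with $\delta=1/2$ then gives $v_\varepsilon\ge cy_r^{1/2}v_r$, so that $E_r\le Cv_\varepsilon^{2\beta}$.

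The finitely many remaining levels contribute only when $\varepsilon$ is bounded away from zero. As the $E_r$ decrease geometrically, both sums are $O(v_\varepsilon^{2\beta})$. Thus $f\in\mathcal G_D$.

*Step 4: the risk.* Work at the noise level $\varepsilon_r$. Fix a group at level $h_r$, and condition on the choices in all other groups at all levels. Compared with leaving this group empty, each choice shifts at most
$$SN_r2^{-h_r}\le\frac{2SL_r}{C_0\Gamma_r}$$
observations, each by at most $C_1A_r$. Since $\sigma\ge1$, (17) bounds the divergence from the law with the group empty by $\beta L_r/4$. By Fano's inequality, any guess of the chosen index is wrong with probability at least
$$1-\frac{\beta L_r/4+\log2}{\log P_r}\ge\frac12.$$

Given an estimator $\hat f$, guess in each group the index of its largest coefficient. A wrong guess entails a squared error of at least $\vartheta_r^2/2$ in that group. Let $X_r(f)\in[0,1]$ be the expected proportion of wrong guesses when the signal is $f$. At $\varepsilon=\varepsilon_r$,
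$$v_r^{-2\beta}\,\mathbb E_f\|\hat f-f\|^2\ge\tfrac12y_r^\beta X_r(f).$$
Under the random choice of $f$, each $X_r$ has mean at least $1/2$. By the reverse Fatou lemma, some $f$ in the family satisfies $\limsup_rX_r(f)\ge1/2$. Since $y_r\to\infty$, statement (i) fails for this $f$. ∎
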